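# One sensor suffices for drift-diffusion on metric graphs: topology and parameter identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which features of a network can be identified from observations of a nonlinear drift-diffusion equation posed on it. Current learning methods assume that the graph is known and place a sensor on every edge. We prove that a single sensor, recording density and flux at one entrance for an arbitrarily short time, determines the graph, its edge lengths and velocities, the initial state, and the rates at all other entrances and exits. The recorded flux has to be nowhere smooth, and the unobserved rates have to be analytic in time. The graph may have any number of cycles and arbitrary edge lengths. Uniqueness holds for all initial states if adjacent edges have different velocities, and for generic initial states on every network. Under a weaker hypothesis we show that two networks give the same record exactly when they fold onto a common one. The proof follows the singularities of the inflow through the graph in a sharp scale of Gevrey classes.

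## 1. Introduction

Drift-diffusion equations on metric graphs model crowded transport in road networks and in biological cells. In these applications only a small part of the system can be observed. Blechschmidt et al. (2025) train operator networks for single edges and couple them to recover velocities and initial data on a given graph, using density and flux measurements at the midpoint of every edge. Their evidence for this recovery is numerical. It leaves open whether one uncontrolled record can determine the unknowns, and how many sensors are needed.

For linear equations, a tree is determined by the response at all, or all but one, of its leaves (Belishev, 2004; Avdonin & Kurasov, 2008). Graphs with cycles are determined under further conditions, such as rational independence of the edge lengths (Gutkin & Smilansky, 2001; Kurasov & Nowaczyk, 2005) or a geometric condition on the set of observed vertices (Blåsten et al., 2023). A single reflection coefficient suffices when the lengths are rationally independent and the vertex conditions are generic (Kostrykin & Schrader, 2006). In general uniqueness fails (Kurasov & Stenberg, 2002; Band et al., 2010). For commensurable lengths, Kaplun (2027) gives a procedure that lists all graphs with a given boundary response.

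Nonlinearity can make an inverse problem more rigid (Kurylev et al., 2018). On metric graphs, the closest result we know is due to Avdonin et al. (2026). They treat a semilinear wave equation on trees, use the Dirichlet-to-Neumann map at all but one leaf, and obtain the topology from the linearized problem. Single measurements have been studied for linear equations on an interval (Feizmohammadi, 2025) and on a known combinatorial graph (Moradifam & Waite, 2026). Boullé et al. (2026) show that a rough input can identify finitely many coefficients of a differential equation from one solution.

In this work the graph itself is unknown, and the nonlinearity is what reveals it. Our main contributions are the following:

- We prove that one nowhere smooth record at one vertex determines the entire network and its state, for arbitrary topology and lengths (Corollary 3.3).
- We characterize the networks that share a record, under a hypothesis that always holds when in- and out-degrees are at most two (Theorem 3.2).
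- We develop a calculus that allows identities to be linearized along a single solution, without performing a second experiment.

## 2. Drift-diffusion equations on metric graphs

A *network* $\mathcal N$ is a finite connected directed graph $(\mathcal V,\mathcal E)$, possibly with loops and parallel edges, together with the following data:

- Each edge has a length $\ell_e>0$, a velocity $\nu_e>0$ and a weight $m_e>0$, which may be thought of as its number of lanes.
- One vertex $o$ of degree one carries the sensor.
- Each vertex $v\ne o$ has inflow and outflow rates $\alpha_v,\beta_v:(0,T)\to[0,\infty)$. These are bounded and real analytic, for instance constant or zero.

We write $\Gamma$ for the metric graph and $d(x)$ for the distance from $o$, ignoring directions. Networks that differ by subdivision of edges, with zero rates at the new vertices, are identified.

The diffusion constant is taken to be known and is scaled to one. On each edge the density satisfies
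$$
\partial_t\rho_e+\partial_xJ_e=0,\qquad J_e=-\partial_x\rho_e+\nu_ef(\rho_e),\qquad f(\rho)=\rho(1-\rho). \tag{1}
$$
When working at a vertex $v$, we parametrize the incident edges $e\in\mathcal E_v$ by the distance from $v$, and we give $\nu_e$ a negative sign if $e$ is directed towards $v$. A loop is counted at both ends. The density is continuous at $v$, and
$$
\sum_{e\in\mathcal E_v}m_eJ_e(t,v)=\alpha_v(t)\,(1-\rho(t,v))-\beta_v(t)\,\rho(t,v),\qquad v\ne o. \tag{2}
$$
At $o$ the left-hand side of (2) is denoted by $Q(t)$.

More precisely, a *state* is a function $\rho\in L^2(0,T;H^1(\Gamma))\cap H^1(0,T;H^1(\Gamma)^*)$ with $0\le\rho\le1$ such that, for some $Q\in L^\infty(0,T)$,
$$
\langle\partial_t\rho,\varphi\rangle+\sum_em_e\int_e(\partial_x\rho-\nu_ef(\rho))\,\partial_x\varphi\,dx
=Q\,\varphi(o)+\sum_{v\ne o}\big(\alpha_v(1-\rho(v))-\beta_v\rho(v)\big)\varphi(v) \tag{3}
$$
for all $\varphi\in H^1(\Gamma)$ and almost all $t$. Functions in $H^1(\Gamma)$ are continuous at the vertices, and the pairing extends the $L^2$ product with weights $m_e$. The model of Blechschmidt et al. (2025) has unit weights, and they give an existence theorem for it.

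The *record* of a state is the pair $(\rho(\cdot,o),Q)$ on $(0,T)$. We call it *rough* if there is no subinterval on which $Q$ agrees almost everywhere with a $C^\infty$ function.

*Remark 2.1.* Suppose that $Q=u^{\rm inflow}(1-\rho(\cdot,o))$ and $\rho(\cdot,o)<1$. If $Q$ is smooth on an interval, then so are $\rho(\cdot,o)$ and $u^{\rm inflow}$. Hence every nowhere smooth inflow rate gives a rough record. An arbitrarily small Brownian fluctuation of a smooth rate is enough, as is any iterated integral of one.

## 3. Inverse problems

Edges that carry identical densities can sometimes be merged without changing the record. The following notion describes this. It is a weighted form of a harmonic morphism of graphs (Urakawa, 2000).

**Definition 3.1.** A *folding* $\pi:\mathcal N\to\mathcal N_*$ is a surjective homomorphism of directed graphs, between subdivisions without loops, with the following properties. It preserves lengths and velocities, and $\pi^{-1}(o_*)=\{o\}$. There are numbers $\mu_v>0$ with $\mu_o=1$ such that
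$$
\sum_{e\in\mathcal E_v,\ \pi e=e_*}m_e=\mu_v\,m_{e_*}\quad(e_*\in\mathcal E_{\pi v}),\qquad
(\alpha_v,\beta_v)=\mu_v\,(\alpha_{\pi v},\beta_{\pi v})\quad(v\neq o). \tag{4}
$$

For example, a road that splits into two identical branches which later rejoin folds onto a path. So does the network in which the midpoints of the two branches are glued together.

A *bundle* is a maximal set of edges at one vertex with the same signed velocity $\nu$. Its members therefore all enter or all leave that vertex. A state *separates* the bundle if the functions
$$
x\mapsto\exp\Big(\nu\int_0^x\rho_e(0,y)\,dy\Big),\qquad e\text{ in the bundle},
$$
are linearly independent on every interval $(0,\delta)$. A bundle with one member is always separated.

On any network, the initial data that separate all bundles form a dense $G_\delta$ in $L^2(\Gamma;[0,1])$. Indeed, the condition is open for each $\delta$, and it holds when the members start from different constants near the vertex.

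We can now state the main result. Its proof, and those of the two statements after it, are given in Appendix A.

**Theorem 3.2.** *Let $T>0$, and let $\rho_1,\rho_2$ be states on networks $\mathcal N_1,\mathcal N_2$. Assume that $\rho_1$ has a rough record and separates every bundle with three or more members. Then the two records coincide if and only if there are a network $\mathcal N_*$, a state $\rho_*$ on it, and foldings $\pi_i:\mathcal N_i\to\mathcal N_*$ such that*
$$
\rho_i=\rho_*\circ\pi_i\quad\text{on }[0,T],\qquad i=1,2.
$$

No separation is assumed for $\rho_2$, and no bound on the size of either graph is needed.

**Corollary 3.3.** *Let $\mathcal N_1$ and $\mathcal N_2$ have unit weights, and let $\rho_1$ and $\rho_2$ have the same rough record. If $\rho_1$ separates all bundles, then there is an isomorphism $\mathcal N_1\to\mathcal N_2$ that preserves the sensor, directions, lengths, velocities and rates, and carries $\rho_1$ to $\rho_2$ on $[0,T]$.*

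*In particular, this holds for every initial state if, at each vertex of $\mathcal N_1$, the entering edges have distinct velocities and the leaving edges have distinct velocities.*

Without any separation, the record still determines the total length, the total mass, and the distribution of the density over distances from the sensor.

**Proposition 3.4.** *If two states have the same rough record, then*
$$
\sum_em_e\int_eF\big(d(x),|\nu_e|,\rho(t,x)\big)\,dx
$$
*is the same for both, for every continuous $F$ and every $t\in[0,T]$.*

The idea of the proof is as follows. At distance $L$ from the sensor, the density is a Gevrey function of time whose Fourier transform decays like $e^{-L\sqrt{|\omega|/2}}$, up to a power of $\omega$. Roughness prevents faster decay. Passing to the quotient by faster decaying functions obeys the Leibniz rule, so it acts as a linearization.

We apply this operation repeatedly to the difference of the Kirchhoff conditions of the two networks. The nonlinearity turns this one identity into equality of all sufficiently high mixed moments of the velocities and density gradients on the adjacent edges. These moments match the edges, and we proceed outwards from the sensor.

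## 4. Conclusion

For the nonlinear drift-diffusion model, one fluctuating inflow observed at one point carries enough information to identify the whole network. Cycles and commensurable lengths are no obstacle.

The result concerns exact data. We prove no stability estimate. Since the proof uses exponentially small features of the record, we expect additional sensors to be necessary for recovery from noisy data. We also do not know whether the condition on large bundles can be removed from Theorem 3.2. The other assumptions are discussed in Appendix B.

## A. Proof of Theorem 3.2

### A.1. Potentials and levels

A state is continuous on $(0,T)\times\Gamma$ and smooth on each closed edge away from $o$. To see this near a vertex, consider the weighted mean of the $\rho_e$ and their differences from it. These satisfy scalar heat equations with Neumann and Dirichlet conditions, respectively, coupled only through lower order terms. The local Hölder and Schauder estimates for scalar equations (Ladyzhenskaya et al., 1968, Chapters III–IV) can therefore be iterated. The same applies at $o$ wherever $Q$ is smooth.

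Put $\gamma=\frac12-\rho$ and $z_e=\partial_x\gamma_e$, so that $J_e=z_e+\nu_e(\frac14-\gamma^2)$. The Cole–Hopf potential $\phi_e>0$ is defined, up to a constant factor, by
$$
\partial_x\phi_e=-\nu_e\gamma\phi_e,\qquad
\theta_e:=\frac{\partial_t\phi_e}{\phi_e}=\frac{\nu_e^2}4-\nu_eJ_e=\nu_e^2\gamma^2-\nu_ez_e. \tag{5}
$$
It solves the heat equation and does not depend on the direction of parametrization. The functions $\phi_e$ and $\partial_x\phi_e$ are continuous up to $o$, where mass balance gives $\theta_e=\nu_e^2/4-\nu_eQ/m_e$. Condition (2) becomes
$$
\sum_{e\in\mathcal E_v}m_e\Big(\frac{\nu_e}4-\frac{\theta_e}{\nu_e}\Big)=\frac{\alpha_v-\beta_v}2+(\alpha_v+\beta_v)\gamma. \tag{6}
$$
We set $M_v=\sum_{e\in\mathcal E_v}m_e$. We will use Holmgren's theorem: a solution of the heat equation on $I\times(0,\ell)$ with zero Cauchy data at $x=0$ vanishes.

Let $0=L_0<L_1<\cdots$ be the values of $d$ at the vertices and at the local maxima of $d$ in either network. We subdivide both networks at all points on these *levels*. Every edge then joins two consecutive levels. It is called *upward* at its lower end and *downward* at its upper end. Each network has exactly one vertex on level $L_1$.

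### A.2. Singular parts

Fix $t_0\in(0,T)$ and let $\kappa(\omega)=\operatorname{Re}\sqrt{i\omega}=\sqrt{|\omega|/2}$. For $L\ge0$ and $s\in\mathbb Z$, let $G^L_s$ consist of the tempered distributions with
$$
|\hat u(\omega)|\le C(1+|\omega|)^{s/2}e^{-L\kappa(\omega)},
$$
and let $\mathcal A^L_s$ be the space of their germs at $t_0$. Put
$$
\mathcal A^L=\bigcup_s\mathcal A^L_s,\qquad \mathcal M^L=\mathcal A^L\Big/\bigcap_s\mathcal A^L_s .
$$
The class $[u]\in\mathcal M^L$ is the *singular part* of $u$. Its *order* is the least $s$ with $u\in\mathcal A^L_s$, and is $-\infty$ exactly when $[u]=0$. We write $\mathcal O_s$ for any class of order at most $s$.

A *cutoff* is a compactly supported function $\chi$ of Gevrey class $3/2$ that equals one near $t_0$. It satisfies $|\hat\chi|\le Ce^{-c|\omega|^{2/3}}$. Since $\kappa$ is subadditive, multiplication by $\chi$ preserves $G^L_s$. Analytic germs, and germs in $\mathcal A^{L'}$ with $L'>L$, have zero singular part in $\mathcal M^L$.

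Let $D^j$ and $E_\ell$ be the Fourier multipliers $(i\omega)^{j/2}$ and $e^{-\ell\sqrt{i\omega}}$. For $j<0$ we remove a neighbourhood of $\omega=0$. Thus $D=D^1$ is the half derivative and $D^2=\partial_t$. The kernels of $D$, $E_\ell$ and $E_\ell D$ are analytic off the origin. Using compactly supported representatives, these three operators are therefore defined on germs modulo analytic germs.

The next lemma adapts the paraproduct of Bony (1981). A similar derivation is known for factorially divergent series (Borinsky, 2018).

**Lemma A.1.** *The space $\mathcal M^L$ is a module over the smooth germs, and multiplication does not raise the order. The multipliers induce maps $D^j:\mathcal M^L\to\mathcal M^L$ and $E_\ell:\mathcal M^L\to\mathcal M^{L+\ell}$. Moreover:*

*(a) For $L>0$, the space $\mathcal A^L$ is an algebra, and $[uv]=u[v]+v[u]$.*

*(b) If $U=\mathcal O_s$ and $a$ is smooth, then*
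$$
D^j(aU)=\sum_{n<N}\binom{j/2}{n}a^{(n)}D^{j-2n}U+\mathcal O_{s+j-2N},\qquad
E_\ell(aU)=aE_\ell U+\mathcal O_{s-1}.
$$

*(c) The classes $U$ and $E_\ell U$ have the same order.*

*Proof.* For $a\in C_c^\infty$ define
$$
\widehat{T_au}(\omega)=\frac1{2\pi}\int_{|\eta|\le|\omega|^{1/2}}\hat a(\eta)\,\hat u(\omega-\eta)\,d\eta,
$$
and write $\equiv$ for equality modulo $\bigcap_sG^L_s$. The difference $\kappa(\omega)-\kappa(\omega-\eta)$ is bounded for $|\eta|\le3|\omega|^{1/2}$. Hence $T_a$ preserves $G^L_s$.

The transforms of $T_aT_bu$ and $T_{ab}u$ are integrals of the same function $\hat a(\eta_1)\hat b(\eta_2)\hat u(\omega-\eta_1-\eta_2)$. For large $\omega$, both domains contain the square $|\eta_i|\le|\omega|^{1/2}/4$ and lie in $|\eta_1+\eta_2|\le3|\omega|^{1/2}$. Rapid decay of $\hat a$ and $\hat b$ gives $T_aT_bu\equiv T_{ab}u$.

For a cutoff, the decay of $\hat\chi$ gives $T_\chi u\equiv\chi u$. Consequently
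$$
\chi T_au\equiv T_{\chi a}u\equiv T_a(\chi u).
$$
So $a[u]:=[T_au]$ depends only on the germ of $a$ and on $[u]$, and this defines the module structure.

For (a), take compactly supported representatives. For large $\omega$, the transform of $uv-T_uv-T_vu$ is the convolution integral over the region where $|\eta|$ and $|\omega-\eta|$ both exceed $|\omega|^{1/2}$. We have
$$
\kappa(\eta)+\kappa(\omega-\eta)\ge\kappa(\omega)+\tfrac12\min\{\kappa(\eta),\kappa(\omega-\eta)\}.
$$
Since $L>0$, the last term beats every power of $\omega$ in this region. Thus $uv\equiv T_uv+T_vu$.

Now let $q$ be a multiplier with $|q^{(n)}(\omega)|\le C_n|\omega|^{(j-n)/2}e^{-\ell\kappa(\omega)}$ for large $|\omega|$. Taylor expansion of $q(\omega)$ about $\omega-\eta$ gives, for $u\in G^L_s$,
$$
q\,T_au-\sum_{n<N}\frac{(-i)^n}{n!}\,T_{a^{(n)}}\,q^{(n)}u\ \in\ G^{L+\ell}_{s+j-N}. \tag{7}
$$
If $u$ vanishes near $t_0$, taking for $a$ a cutoff with $au=0$ shows that $[qu]=0$. Hence the multipliers act on classes, and (7) gives (b).

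For (c), let $u\in G^L_s$ and suppose that $E_\ell[u]=\mathcal O_{s-1}$. Then $\chi E_\ell u\in G^{L+\ell}_{s-1}$ for some cutoff $\chi$. By (7), $E_\ell(\chi u)\in G^{L+\ell}_{s-1}$, that is, $\chi u\in G^L_{s-1}$. ∎

We also need a description of $\mathcal A^L$ by holomorphic approximation, in the spirit of Dyn'kin (1993).

**Lemma A.2.** *Let $L>0$. A germ belongs to $\mathcal A^L$ if and only if, for some $\delta,C,N,k_0$, it is a sum $\sum_{k\ge k_0}u_k$ with $u_k$ holomorphic and*
$$
|u_k|\le Ck^Ne^{-L^2k/8}\quad\text{on}\quad\{|\operatorname{Re}t-t_0|<\delta,\ |\operatorname{Im}t|<1/k\}.
$$

*Proof.* For $u\in G^L_s$, let $u_k$ be its part with frequencies $L(k-1)/4\le\kappa(\omega)<Lk/4$. On this band $L\kappa\ge L^2(k-1)/4$ and $|\omega|/k\le L^2k/8$. This gives the bound.

Conversely, Cauchy's estimate gives, near $t_0$,
$$
|u^{(n)}|\le Cn!\sum_kk^{n+N}e^{-L^2k/8}\le C'\,n!\,(n+N)!\,(8/L^2)^n .
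$$
The product $\chi u$ satisfies a bound of the same form. This follows from the Leibniz formula, $|\chi^{(j)}|\le C^{j+1}j!^{3/2}$, and $(n-j+N)!\le(n+N)!/j!$. Hence
$$
|\widehat{\chi u}(\omega)|\le C\,n!\,(n+N)!\,(L\kappa/2)^{-2n}.
$$
Choose $n=\lfloor L\kappa/2\rfloor$ and use Stirling's formula. ∎

### A.3. Propagation through the graph

**Lemma A.3.** *On an edge $[0,\ell]$, modulo analytic germs,*
$$
(\partial_x\phi+D\phi)|_{0}=E_\ell(\partial_x\phi+D\phi)|_{\ell},\qquad
(\partial_x\phi-D\phi)|_{\ell}=E_\ell(\partial_x\phi-D\phi)|_{0}.
$$

*Proof.* Take $t_1<t_0<t_2$ in $(0,T)$. Let $\Phi$ be the Fourier transform in time of $\mathbf 1_{[t_1,t_2]}\phi$, and put $\sigma=\sqrt{i\omega}$. Then
$$
\partial_x\big(e^{-\sigma x}(\partial_x\Phi+\sigma\Phi)\big)=e^{-\sigma x}\big(\phi(t_2,x)e^{-i\omega t_2}-\phi(t_1,x)e^{-i\omega t_1}\big).
$$
Integrate over $[0,\ell]$. The inverse transform of $e^{-\sigma x}$ is $x(4\pi t^3)^{-1/2}e^{-x^2/4t}\mathbf 1_{t>0}$, so the right-hand side contributes a function analytic on $(t_1,t_2)$. The second identity follows by reflection. ∎

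From now on, functions evaluated at a vertex are regarded as functions of time, and a dot denotes $\partial_t$.

**Lemma A.4.** *Let $v\ne o$ and $L>0$. If $\partial_x\phi_e+D\phi_e\in\mathcal A^L$ at $v$ for all $e\in\mathcal E_v$, then $\gamma$, $\phi_e^{\pm1}$, $\partial_x\phi_e$, $\theta_e$ and $z_e$ belong to $\mathcal A^L$ at $v$.*

*Proof.* Replace $\gamma$ and $\phi_e$ by functions in $C_c^\infty$ with the same germs. Applying $D$ to the hypothesis shows that
$$
F_e:=\dot\phi_e-\nu_eD(\gamma\phi_e)\in\mathcal A^L.
$$
Put $\zeta=D\gamma$. Marchaud's formula for the half derivative gives $D(\gamma\phi_e)=\phi_e\zeta+K_e$, where
$$
K_e(t)=\int_{-\infty}^t\frac{\phi_e(t)-\phi_e(r)}{2\sqrt\pi\,(t-r)^{3/2}}\,\gamma(r)\,dr,\qquad
\gamma(t)=\int_{-\infty}^t\frac{\zeta(r)\,dr}{\sqrt{\pi(t-r)}},\qquad
\phi_e(t)=\int_{-\infty}^t\dot\phi_e\,dr. \tag{8}
$$
Insert $\dot\phi_e=\nu_e(\phi_e\zeta+K_e)+F_e$ into (6). The coefficient of $\zeta$ is $-M_v\ne0$. Near $t_0$, the vector $X=(\zeta,(\dot\phi_e)_e)$ therefore solves a Volterra system
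$$
X=\Psi(t,\gamma,\phi,K,F), \tag{9}
$$
where $\Psi$ is holomorphic for $t$ near $t_0$ and $\phi_e\ne0$.

Let $F^k$ be the partial sums provided by Lemma A.2. They are uniformly bounded on their rectangles. For small $\delta$, put $t_1=t_0-\delta$ and
$$
\Delta_k=\{|\operatorname{Im}t|<\operatorname{Re}t-t_1<2\delta,\ |\operatorname{Im}t|<1/k\}.
$$
We solve (9), with $F^k$ in place of $F$, among holomorphic functions on $\Delta_k$ with $|X|\le R$. Each candidate is extended by the true solution on $(-\infty,t_1]$. The integrals (8) are taken along $(-\infty,t_1]\cup[t_1,t]$.

Suppose that $R\sqrt\delta\le1$. We claim that the map $X\mapsto(\gamma,\phi,K)$ is bounded by $C$ and has Lipschitz constant $C\sqrt\delta$ in the supremum norm, with $C$ independent of $R,\delta,k$. Boundedness at $X=0$ follows from smoothness on $(-\infty,t_1]$. The Lipschitz bounds for $\gamma$ and $\phi$ are immediate. For $K$, note that along the path
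$$
|(\phi-\phi')(t)-(\phi-\phi')(r)|\le C\|X-X'\|\min\{|t-r|,\delta\},
$$
where primes refer to a second candidate. The change in $\phi$ thus contributes at most $C\sqrt\delta\,\|X-X'\|$ to $K-K'$. The change in $\gamma$ contributes at most $CR\delta\|X-X'\|$. This proves the claim.

Also, $\phi_e$ stays close to $\phi_e(t_0)>0$ when $\delta$ is small. Choosing first $R$ large and then $\delta$ small makes (9) a contraction, uniformly in $k$. Since $\Delta_k\subset\Delta_{k-1}$, the fixed points satisfy
$$
\sup_{\Delta_k}|X^k-X^{k-1}|\le C\sup_{\Delta_k}|F^k-F^{k-1}|.
$$
The same bound holds for the corresponding $\gamma^k$ and $(\phi_e^k)^{\pm1}$. The contraction estimate on the real segment shows that these functions converge there to the true ones. Lemma A.2 now gives $\gamma,\phi_e^{\pm1}\in\mathcal A^L$. The remaining claims follow from (5) and Lemma A.1(a). ∎

Call $t_0$ *singular* if, for some $n$, the flux $Q$ is not $C^n$ in any neighbourhood of $t_0$. For a rough record the singular times are dense.

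For an edge $e$ with lower end $e^-\ne o$ and upper end $e^+$, put $\Pi_e=\phi_e(e^-)/\phi_e(e^+)$. Define positive smooth functions $a_v$ as follows. On level $L_1$, set $a_v=m/M_v$, where $m$ is the weight of the sensor edge. On higher levels, set
$$
a_v=\frac2{M_v}\sum_{e:\ e^+=v}m_e\,\Pi_e\,a_{e^-}. \tag{10}
$$

**Proposition A.5.** *At every $v\ne o$, the functions listed in Lemma A.4 belong to $\mathcal A^{d(v)}$. For every upward edge at $v$,*
$$
[\partial_x\phi_e+D\phi_e]=0\quad\text{in }\mathcal M^{d(v)}. \tag{11}
$$
*If $t_0$ is singular, there is a nonzero $W\in\mathcal M^{L_1}$, of order $s$ say, which depends only on the velocity and density of the sensor edge, such that*
$$
[\gamma(v)]=a_v\,E_{d(v)-L_1}W+\mathcal O_{s-1}. \tag{12}
$$
*In particular, $[\gamma(v)]$ has order exactly $s$.*

*Proof.* Let $\ell_0$ be the smallest edge length. All traces lie in $\mathcal A^0$. By Lemmas A.3 and A.4 and induction on $n$, the traces at $v$ lie in $\mathcal A^{\min\{d(v),n\ell_0\}}$. This proves the first claim. For an upward edge, Lemma A.3 then places $\partial_x\phi_e+D\phi_e$ in $\mathcal A^{d(v)+2\ell_e}$, which proves (11).

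At $v$, define
$$
w_e^\pm=-(\nu_e\phi_e)^{-1}[\partial_x\phi_e\pm D\phi_e],\qquad y_e=(\nu_e\phi_e)^{-1}D[\phi_e].
$$
Suppose that $[\gamma]$ and all $y_e$ have order at most $r$. Taking singular parts in (5) gives
$$
w_e^\pm=[\gamma]\mp y_e+\mathcal O_{r-1},\qquad [\theta_e]/\nu_e=Dy_e+\mathcal O_{r-1}.
$$
By (6), $\sum m_ey_e=\mathcal O_{r-1}$. Therefore
$$
M_v[\gamma]=\sum_em_ew_e^++\mathcal O_{r-1},\qquad y_e=[\gamma]-w_e^++\mathcal O_{r-1}. \tag{13}
$$
If all $w_e^+$ have order at most $s$, then (13) allows us to lower $r$ step by step to $s$. For upward edges $w_e^+=0$, so $w_e^-=2[\gamma]+\mathcal O_{s-1}$. By Lemmas A.3 and A.1(b),
$$
w_e^+(e^+)=\Pi_e\,E_{\ell_e}w_e^-(e^-)+\mathcal O_{s-1}.
$$
Let $W$ be the class $w^+$ at the upper end of the sensor edge. Induction over the levels now gives (12).

It remains to show that $W\ne0$. At $o$ the function $\partial_x\phi+D\phi$ is smooth by Lemma A.3. Hence $[\partial_x\phi-D\phi]=-2D[\phi]$ in $\mathcal M^0$. This class is nonzero, because $t_0$ is singular and $\dot\phi/\phi$ is an affine function of $Q$. Lemmas A.3 and A.1(c) finish the proof. ∎

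We will use the following consequence, which we call *comparing coefficients*. Let $A_j$ be smooth on an interval $I$, and suppose that
$$
\sum_{j=-3}^1A_jD^j[\gamma]=\mathcal O_{s-4}
$$
at every singular time in $I$, where $s$ is the order of $[\gamma]$ at that time. Then all $A_j$ vanish on $I$. Indeed, $A_1(t_0)\ne0$ would make the order of the sum equal to $s+1$. So $A_1$ vanishes on a dense set, hence on $I$. The argument then applies in turn to $A_0,\dots,A_{-3}$.

### A.4. Separating the edges at a vertex

**Lemma A.6.** *For an upward edge at $v\ne o$, at a singular time,*
$$
[J]=-\Lambda[\gamma]+\mathcal O_{s-4},\qquad [z]=-(\Lambda-2\nu\gamma)[\gamma]+\mathcal O_{s-4},
$$
$$
[\phi]=\nu\phi\,\big(D^{-1}+\nu\gamma D^{-2}+\lambda_1D^{-3}\big)[\gamma]+\mathcal O_{s-4}.
$$
*Here $\Lambda=D+\nu\gamma+\lambda_1D^{-1}+\lambda_2D^{-2}+\lambda_3D^{-3}$, with*
$$
2\lambda_1=\nu z+\nu^2\gamma^2,\qquad 2\lambda_2=2\nu^2\gamma z+\nu\dot\gamma,
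$$
$$
8\lambda_3=3\nu^2z^2+\nu\dot z+6\nu^3\gamma^2z+2\nu^2\gamma\dot\gamma-\nu^4\gamma^4.
$$

*Proof.* Put $b=\nu\gamma$ and $\psi=\phi^{-1}[\phi]$. By (5) and (11),
$$
\phi^{-1}D(\phi\psi)-b\psi=\nu[\gamma].
$$
Thus $\psi$ has order $s-1$. Lemma A.1(b) gives $\mathcal P\psi=\nu[\gamma]+\mathcal O_{s-6}$, where
$$
\mathcal P=D-b+\tfrac12\theta D^{-1}-\tfrac18(\dot\theta+\theta^2)D^{-3}.
$$
By the same lemma, $\Lambda\mathcal P=D^2$ up to an operator of order $-3$, provided that
$$
\lambda_1=b^2-\tfrac12\theta,\qquad
\lambda_2=b\lambda_1-\tfrac12b\theta+\tfrac12\dot b,\qquad
\lambda_3=b\lambda_2-\tfrac12\theta\lambda_1+\tfrac18(\theta^2-\dot\theta).
$$
Substituting $\theta=b^2-\nu z$ gives the stated coefficients.

Taking singular parts in $\dot\phi=\theta\phi$ shows that $[\theta]=D^2\psi$. Hence
$$
[\theta]=D^2\psi=\nu\Lambda[\gamma]+\mathcal O_{s-4}.
$$
The formulas for $[J]$ and $[z]$ follow from (5). Applying $D^{-2}$ gives the formula for $[\phi]$. ∎

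The term $3\nu^2z^2$ in $\lambda_3$ is what produces higher moments. In the next two lemmas, $I$ is an open interval and $\xi$ is a nonempty set of vertices, from either network, on one level $L>0$. We assume that $\gamma$ is the same function on $I$ at all vertices of $\xi$. The index $e$ runs over a possibly empty set of upward edges at these vertices.

**Lemma A.7.** *Suppose that $\sum_ec_eJ_e=g_0+g_1\gamma$ on $I$, with constants $c_e$ and analytic functions $g_0,g_1$. Then $g_0=g_1=0$, and*
$$
\sum_{e:\ \nu_e=\nu,\ z_e(t)=z}c_e=0\qquad\text{for all }\nu,z\in\mathbb R\text{ and }t\in I.
$$

*Proof.* Let $S_{p,n}=\sum_ec_e\nu_e^pz_e^n$. Take singular parts in the hypothesis and compare coefficients of $D^0$. This gives $S_{1,0}\gamma+g_1=0$. Since $S_{1,0}$ is constant and $\gamma$ is not analytic, $S_{1,0}=0$ and $g_1=0$. Hence $S_{0,1}=g_0$, and so $[S_{0,1}]=0$.

Suppose now that $[S_{p,n}]=0$ throughout $I$, for some $n\ge1$. By the Leibniz rule,
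$$
\sum_ec_e\nu_e^pz_e^{n-1}[z_e]=0.
$$
Comparing coefficients of $D,D^0,\dots,D^{-3}$ gives the following identities on $I$:
$$
\begin{aligned}
&\text{(i)}&&S_{p,n-1}=0,\\
&\text{(ii)}&&\gamma S_{p+1,n-1}=0,\\
&\text{(iii)}&&S_{p+1,n}+\gamma^2S_{p+2,n-1}=0,\\
&\text{(iv)}&&2\gamma S_{p+2,n}+\dot\gamma S_{p+1,n-1}=0,\\
&\text{(v)}&&3S_{p+2,n+1}+\tfrac1n\dot S_{p+1,n}+6\gamma^2S_{p+3,n}+2\gamma\dot\gamma S_{p+2,n-1}-\gamma^4S_{p+4,n-1}=0.
\end{aligned}
$$
By Proposition A.5, $\gamma$ vanishes on no interval. So (ii) and (iv) give $S_{p+2,n}=0$. Applying (i) to the pair $(p+2,n)$ gives $S_{p+2,n-1}=0$, and then (iii) gives $S_{p+1,n}=0$. Repeating this, we obtain $S_{p',n}=S_{p',n-1}=0$ for all $p'>p$. Now (v) gives $S_{p+2,n+1}=0$.

By induction, for every $n\ge0$ we have $S_{p,n}=0$ for all large $p$. Since $\nu_e\ne0$, a Vandermonde argument in $p$ gives
$$
\sum_{e:\ \nu_e=\nu}c_ez_e^n=0\qquad\text{for all }\nu\text{ and all }n\ge0.
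$$
A second Vandermonde argument, in $n$, proves the claim. Finally, $g_0=S_{0,1}=0$. ∎

**Lemma A.8.** *Assume that, for every $t\in I$, the functions $\phi_e(t,\cdot)$ of edges with a common signed velocity are linearly independent. Let $R_e$ be functions whose germs lie in $\mathcal A^L$, with $[R_e]=0$, at every point of $I$. If $\sum_eR_e\,\phi_e(\cdot,0)=0$ on $I$, then all $R_e$ vanish on $I$.*

*Proof.* Suppose that $\sum R_e\nu_e^p\phi_e=0$. Take singular parts, using Lemma A.6. The coefficient of $D^{-1}$ gives the same identity for $p+1$, so it holds for all $p\ge0$. The coefficient of $D^{-3}$ then gives $\sum R_e\nu_e^{p+2}z_e\phi_e=0$. By a Vandermonde argument we may assume that all velocities are equal, and we have
$$
\sum R_e\phi_e=\sum R_ez_e\phi_e=0.
$$
By (5), $\sum R_e\dot\phi_e=0$. Differentiating the original relation therefore gives $\sum\dot R_e\phi_e=0$.

Suppose that a nontrivial relation exists. Among all such relations on subintervals, choose one with the fewest terms, and shrink the interval so that one coefficient $R_1$ has no zeros. The functions $R_1\dot R_e-\dot R_1R_e$ have zero singular part and give a shorter relation, so they vanish. Hence $R_e=c_eR_1$ with constants $c_e$.

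The solution $\sum c_e\phi_e$ of the heat equation now vanishes at $x=0$, and by (5) so does its $x$-derivative. It vanishes identically by Holmgren's theorem. This contradicts the independence assumption. ∎

At the sensor the traces have only finite smoothness, so we use the classical paradifferential calculus there.

**Lemma A.9.** *If two states have the same rough record, their sensor edges have the same weight, signed velocity and density.*

*Proof.* Let $C_*^s$ denote the Zygmund spaces and $B_a$ Bony's paraproduct. We use the following facts (Bony, 1981; Taylor, 1991, Chapter 3).

- If $u\in C^s_*$ is vector-valued and $F$ is smooth, then $F(u)-\sum_jB_{\partial_jF(u)}u_j\in C_*^{s+r}$ for $0<r<s$.
- If $u\in C_*^s$ and $v\in C_*^r$ with $r,s>0$, then $uv-B_uv-B_vu\in C_*^{s+r}$.
- If $a,b\in C_*^r$ with $0<r<1$, then $B_a$ is pseudolocal and of order $0$. The operator $B_aB_b-B_{ab}$ has order $-r$, and $DB_a-B_aD$ has order $\frac12-r$.

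Let $H$ be a primitive of $Q$. At $o$ we may take $\phi=\exp(\nu^2t/4-\nu H/m)$, and $D\phi-\nu\gamma\phi$ is smooth by Lemma A.3. If $\gamma$ vanished on an interval, then $\phi$ and $Q$ would be smooth there. So we can choose a singular time with $\gamma(t_0)\ne0$.

Since $H$ is Lipschitz, there is $s\ge1$ such that its germ lies in $C_*^s$ but not in $C_*^{s+1/4}$. Then $\phi\in C_*^s$ and $\gamma\in C_*^{s-1/2}$ near $t_0$. Extend these germs to $\mathbb R$ with the same regularity, keeping $\phi$ and $\gamma$ away from zero. Modulo $C_*^{s+1/4}$ near $t_0$, the facts above give
$$
D\phi\equiv-\tfrac\nu mB_\phi DH,\qquad \gamma\phi\equiv B_\phi\gamma-\tfrac\nu mB_\phi B_\gamma H.
$$
Applying $B_{1/\phi}$ to $D\phi-\nu\gamma\phi\equiv0$, we obtain for each network
$$
DH+m\gamma-\nu B_\gamma H\equiv0. \tag{14}
$$
Subtracting the two identities gives $(m_1-m_2)\gamma\equiv(\nu_1-\nu_2)B_\gamma H$.

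If $m_1\ne m_2$, then $\gamma\in C^s_*$ near $t_0$, and (14) gives $H\in C_*^{s+1/2}$, a contradiction. So $m_1=m_2$. If $\nu_1\ne\nu_2$, applying $B_{1/\gamma}$ gives $H\in C_*^{s+1/4}$, again a contradiction.

The two potentials therefore have the same Cauchy data at $o$. They coincide by Holmgren's theorem. ∎

### A.5. Matching the networks

*Proof of Theorem 3.2.* Let $\pi$ be a folding. By (4) and connectedness, $\sum_{\pi v=v_*}\mu_v=1$ for every $v_*$. Define
$$
(Pu)_{e_*}=\frac1{m_{e_*}}\sum_{\pi e=e_*}m_eu_e .
$$
This is the $L^2$ adjoint of the isometry $u_*\mapsto u_*\circ\pi$. It commutes with $\partial_x$. It also preserves $H^1$, since $Pu(v_*)=\sum_{\pi v=v_*}\mu_vu(v)$ along every edge at $v_*$.

Say that $(\rho,g)$ is a *solution pair* if (3) holds with $g$ in place of $f(\rho)$. Testing with $P\varphi$ and with $\varphi_*\circ\pi$, respectively, shows that pullback and $P$ both map solution pairs to solution pairs with the same $Q$. This proves the "if" part.

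Assume now that the records coincide.

**Step 1: a common quotient.** Inside any given time interval, choose an open subinterval $I$ with the following property. Any two of the finitely many functions $\gamma(v)$ and $z_e(e^-)$, with $v,e^-\ne o$, either coincide on $I$ or differ at every point of $I$.

Call two vertices, from either network, equivalent if they lie on the same level and have the same $\gamma$ on $I$. Call two edges equivalent if their lower ends are equivalent and they have the same $\nu_e$ and $z_e$ there. The two sensor edges are also declared equivalent. By (5), Holmgren's theorem and Lemma A.9, equivalent edges carry the same density for $t\in I$. In particular, their upper ends are equivalent, and their fluxes agree there.

We claim that each edge class has the same total weight in both networks, and that each vertex class has the same total rates. For the sensor edges this is Lemma A.9. Suppose that it holds for the edge classes ending at a vertex class $\xi$. Add the conditions (2) over $v\in\xi$, with a plus sign in $\mathcal N_1$ and a minus sign in $\mathcal N_2$. The downward edges cancel. Lemma A.7, with $c_e=\pm m_e$, proves the claim for the rates at $\xi$ and for the upward classes at $\xi$. The claim follows by induction over the levels.

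The classes, with these total weights and rates, form a network $\mathcal N_*$. The quotient maps $\pi_1$ and $\pi_2$ are both onto. We have not yet used the assumption on bundles.

**Step 2: the quotient maps are foldings.** Since $\rho_1\in C([0,T];L^2)$, there is $t_*>0$ such that, for $t<t_*$, the functions $\phi_e(t,\cdot)$ are linearly independent among the upward members of each bundle of $\mathcal N_1$ with at least three members. Take $I\subset(0,t_*)$.

Let $m_{v,\epsilon}$ be the total weight of the edges of class $\epsilon$ at $v$. We prove by induction on $j\ge1$ that
$$
\frac{m_{v,\epsilon}}{M_v},\quad\frac{\alpha_v}{M_v},\quad\frac{\beta_v}{M_v}\quad\text{depend only on the class of }v,\text{ for }v\text{ on level }L_j. \tag{15}
$$

Assume (15) on the lower levels. For an upward path $\mathfrak p$ in $\mathcal N_*$, put $\Pi_{\mathfrak p}=\prod_{\epsilon\in\mathfrak p}\Pi_\epsilon$. Fix a class $\xi$ on level $L_i$, where $1\le i\le j$. We first show that the functions $\Pi_{\mathfrak p}$, for the paths from $\xi$ to level $L_j$, are linearly independent on $I$.

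We use descending induction on $i$, the case $i=j$ being trivial. Group a linear relation by the first edge of each path. It takes the form
$$
\sum_\epsilon R_\epsilon\,\phi_\epsilon(\xi)=0,\qquad
R_\epsilon=\phi_\epsilon(\epsilon^+)^{-1}\sum_{\mathfrak p'}c_{\epsilon\mathfrak p'}\Pi_{\mathfrak p'}\ \in\ \mathcal A^{L_{i+1}}.
$$
By (15), all upward classes at $\xi$ are represented at a single vertex of $\mathcal N_1$. The hypothesis of Lemma A.8 holds for these representatives. For large bundles this follows from the choice of $t_*$. In a bundle with two members, different classes have different $z_e(t)$, so their potentials are not proportional. Hence all $R_\epsilon$ vanish, and the induction hypothesis on level $L_{i+1}$ shows that the relation is trivial.

Now let $v,v'$ be equivalent vertices on level $L_j$. Both networks have the same $W$ by Lemma A.9. So (12) gives $a_v=a_{v'}$ at all singular times in $I$, hence on $I$. For $j=1$, this is already (15) for the downward class. For $j\ge2$, write (10) as
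$$
a_v=2\sum_{\epsilon\text{ downward}}\frac{m_{v,\epsilon}}{M_v}\,\Pi_\epsilon\,a_{\epsilon^-}.
$$
Each $\Pi_\epsilon a_{\epsilon^-}$ is a nonzero linear combination of the $\Pi_{\mathfrak p}$ over paths from level $L_1$ whose last edge is $\epsilon$. These functions are therefore linearly independent. This proves (15) for the downward classes.

Next, divide the conditions (2) at $v$ and $v'$ by $M_v$ and $M_{v'}$, and subtract. The downward terms cancel. Lemma A.7 gives (15) for the upward classes and for the rates on $I$. The identities for the rates extend to $(0,T)$ by analyticity. This completes the induction, and (4) holds with $\mu_v=M_v/M_{\pi_iv}$.

**Step 3: extension to all times.** There are only finitely many partitions of the vertices and edges. Hence one partition occurs for a sequence of intervals $I$ tending to $t=0$. Fix the corresponding foldings, and let $P_1$ be the averaging operator of $\pi_1$. Put
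$$
\rho_*=P_1\rho_1,\qquad u_i=\rho_i-\rho_*\circ\pi_i .
$$
Then $u_i(0)=0$ by continuity.

The pullback of $(\rho_*,P_1f(\rho_1))$ is a solution pair on $\mathcal N_i$. Since $|f'|\le1$ on $[0,1]$, the function $h_i=f(\rho_i)-(P_1f(\rho_1))\circ\pi_i$ satisfies
$$
\|h_i\|_{L^2}\le\|u_i\|_{L^2}+\|u_1\|_{L^2}.
$$
Subtract the two weak equations on $\mathcal N_i$ and test with $u_i$. The vertex terms have a favourable sign, so
$$
\frac12\frac d{dt}\|u_i\|_{L^2}^2+\|\partial_xu_i\|_{L^2}^2\le C\|h_i\|_{L^2}\|\partial_xu_i\|_{L^2}.
$$
Young's and Gronwall's inequalities give $u_1=u_2=0$. Then $P_1f(\rho_1)=f(\rho_*)$, so $\rho_*$ is a state. ∎

*Proof of Corollary 3.3.* We show that $\pi_1$ is injective, level by level. Suppose that it is injective on the vertices of level $L_j$. Two distinct upward edges with the same image would then belong to one bundle and have the same initial density. This contradicts separation. So $\pi_1$ is injective on these edges. By (4), every vertex over $v_*$ meets a preimage of every edge at $v_*$. Hence $\pi_1$ is also injective on level $L_{j+1}$.

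Thus $\pi_1$ is an isomorphism, and $\mathcal N_*$ has unit weights. Each of its edges therefore has exactly one preimage in $\mathcal N_2$. By (4), the same is true of each vertex. The required isomorphism is $\pi_2^{-1}\pi_1$. ∎

*Proof of Proposition 3.4.* Step 1 gives the equality on a subinterval of every time interval. Both sides are continuous in $t$. ∎

## B. Comments

### B.1. The assumptions on the rates

Suppose that, at an interior point of the sensor edge, $\rho$ and $J$ are smooth on $[0,T]$ and $0<\rho<1$. Delete everything beyond that point, and prescribe there
$$
\alpha=K\rho-mJ,\qquad\beta=K(1-\rho)+mJ,
$$
with $K$ large enough to make both rates nonnegative. The resulting single edge has the same record.

Uniqueness therefore fails if arbitrary smooth rates are allowed at unobserved vertices. If the state is analytic in time, for instance stationary, the new rates are analytic. So the roughness assumption cannot be omitted either.

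### B.2. The role of the nonlinearity

For the linear flux $f(\rho)=\rho$, take two parallel edges with the same length $\ell$, velocity $\nu$ and weight. Add
$$
\pm c\,e^{\nu x/2-(\nu^2/4+\pi^2/\ell^2)t}\sin(\pi x/\ell)
$$
to their densities, with opposite signs. This changes neither the vertex values nor the total fluxes, whatever the inflow. Corollary 3.3 is thus false for the linear equation. For $f(\rho)=\rho(1-\rho)$, a rough record determines the two densities separately, up to their exchange.
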